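\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SL}{\mathcal{S}^{\Lambda}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\mdS}{\,{}^{\ast}\!\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\from}[1]{\llbracket #1,\infty\llbracket}
\newcommand{\after}[1]{\mathopen{\rrbracket}#1,\infty\llbracket}

\title{A short proof by level sets of the Bank--Besslich optimality theorem
for irreversible investment with Meyer-$\sigma$-fields}
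\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When information is modelled by a Meyer-$\sigma$-field, an optimal irreversible
investment plan under convex inventory risk may jump both at and immediately
after a given moment. Bank and Besslich proved that the running supremum of any
solution to a stochastic representation problem is such an optimal plan,
provided it satisfies an integrability condition. We give a short proof of
their theorem, including admissibility and the formula for the value. Cutting
controls into level sets lets one argument cover continuous growth and both
kinds of jumps. From the general theory of processes we use only the d\'ebut
theorem and the section theorem. Once the representation is given, no class~(D)
or semicontinuity assumption on the reward is needed.
\end{abstract}

\section{Introduction}

A controller who is warned of an exogenous shock has two occasions to act: one
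on the warning, and another once the shock is known in full. \cite{BB20} model
this by requiring controls to be measurable with respect to a
Meyer-$\sigma$-field $\Lambda$ (see \cite{Len80}) between the predictable and
the optional $\sigma$-field. Their main result concerns irreversible investment
with inventory risk, which is the task to
\begin{equation}\label{eq:V}
 \text{Maximize}\qquad
 V(C):=\E\left[\int_{[0,\infty)}X_t\mdS C_t
       -\int_{[0,\infty)}\rho_t(C_t)\md R_t\right]
\end{equation}
over admissible increasing $\Lambda$-measurable processes $C$ starting from
$c_0$. Here $X$ is the reward as perceived by the controller, $\rho$ is a convex
risk, and the clock $R$ may jump. Controls need not be right-continuous, and the
${}^{\ast}\!\mathrm{d}$-integral credits a right jump with the upper right limit
of $X$. Theorem~3.9 of \cite{BB20} says that, if $L$ solves a representation
problem of the type studied in \cite{BEK04}, then
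$c_0\vee\sup_{v\le\cdot}L_v$ is optimal, subject to an integrability condition.

The original proof, the only one we know in this generality, verifies first
order conditions in the tradition of \cite{BR01} (see also \cite{RS11}). It
treats left jumps, right jumps and continuous growth separately. For this it
develops a Fubini theorem and a projection inequality for the
${}^{\ast}\!\mathrm{d}$-integral, as well as an identity for upper right limits
of $\Lambda$-projections. The last two rest on limit results for Meyer
projections from \cite{BB18b}.

We show that none of these tools is needed. The ${}^{\ast}\!\mathrm{d}$-integral
is a Lebesgue integral over levels $\ell$ of the reward at the left end of the
half-line $\{C\ge\ell\}$. The section theorem exhausts this half-line by
intervals $[S_n,\infty)$, where the $S_n$ are $\Lambda$-stopping times, so that
the representation applies at each $S_n$. Placing $S_n$ where $X$ nearly sets a
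record bounds the reward of an arbitrary control. Placing $S_n$ where $L$
exceeds $\ell$, or where its running supremum equals $\ell$, shows that the
candidate attains the bound.

Several of these ideas have a history. Slicing a monotone control into stopping
times is classical (e.g.\ \cite{EKK91}, \cite{BK97}, \cite{GT08}). Our random
half-lines are a form of the divided stopping times of \cite{EK81}, which are
related to ${}^{\ast}\!\mathrm{d}$-integrals in \cite{BB20}, Theorem~A.2. That
level passage times of $L$ solve optimal stopping problems is shown in
\cite{BF03}, Theorem~2, and for divided stopping times in \cite{BB18a},
Theorem~3.4, and \cite{BB18b}, Section~4. Our Lemma~\ref{lem:key} is a variant
of this last result. Our contribution is its direct proof from the two choices
of $S_n$ above, together with the exact level formula that turns it into the
optimality theorem. None of the results mentioned in this paragraph is used.

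Section~\ref{sec:meyer} recalls the two theorems we quote and derives the
exhaustion lemma. Section~\ref{sec:invest} states and proves the optimality
theorem. Appendix~\ref{app} contains the level formula, which is a deterministic
change of variables.

\section{Exhausting random half-lines by Meyer-stopping times}\label{sec:meyer}

Fix a filtered probability space $(\Omega,\mathbb{F},\F=(\F_t)_{t\ge0},\Pb)$
satisfying the usual conditions. Let $\Lambda$ be a $\sigma$-field on
$\Omega\times[0,\infty)$ which is generated by c\`adl\`ag processes and lies
between the predictable and the optional $\sigma$-field of $\F$. It is then a
$\Pb$-complete Meyer-$\sigma$-field (\cite{Len80}, Theorem~5, p.~509). The set
$\SL$ of \emph{$\Lambda$-stopping times} consists of all
$S:\Omega\to[0,\infty]$ with $\from{S}\,\in\Lambda$; it is stable under finite
minima. The $\sigma$-field $\F^\Lambda_S$ is generated by the values at $S$ of
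$\Lambda$-measurable processes. In pathwise arguments we suppress $\omega$ and
identify a subset of $\Omega\times[0,\infty)$ with its $\omega$-section.

\begin{Thm}[D\'ebut and section theorems]\label{thm:section}
Let $B\in\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item The d\'ebut $\inf\{t\ge0: t\in B\}$ is an $\F$-stopping time
{\upshape(\cite{DM78}, Theorem~IV.50)}.
\item For each $\varepsilon>0$, some $S\in\SL$ satisfies $S\in B$ on
$\{S<\infty\}$ and $\Pb(S<\infty)>\Pb(B\ne\emptyset)-\varepsilon$
{\upshape(\cite{Len80}, Theorem~1, p.~506)}.
\end{enumerate}
\end{Thm}

For $B\in\Lambda$ put
\[
 B^\uparrow:=\{(\omega,t):(\omega,v)\in B\text{ for some }v\le t\}.
\]
Each section of $B^\uparrow$ is a \emph{half-line}, by which we mean a set of
the form $[T,\infty)$, $(T,\infty)$ or $\emptyset$. The next lemma is a standard
kind of application of the section theorem; compare \cite{BB18b},
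Proposition~3.2.

\begin{Lem}\label{lem:exhaust}
If $B\in\Lambda$, then $B^\uparrow\in\Lambda$, and there are
$S_1\ge S_2\ge\dots$ in $\SL$ such that $S_n\in B$ on $\{S_n<\infty\}$ and
$\bigcup_n[S_n,\infty)=B^\uparrow$ almost surely.
\end{Lem}

\begin{proof}
Let $T$ be the d\'ebut of $B$. As $\after{T}$ is predictable,
$B^\uparrow=B\,\cup\after{T}$ belongs to $\Lambda$. Apply the section theorem to
$B\cap\llbracket0,T+q\rrbracket\in\Lambda$ for all rational $q\ge0$ and all
rational $\varepsilon>0$. Enumerate the resulting times and let $S_n$ be the
minimum of the first $n$. Then $S_n\in B$ when finite, so
$[S_n,\infty)\subset B^\uparrow$. Outside one null set, whenever $B$ meets
$[0,T+q]$, some $S_n$ is at most $T+q$. Given $t\in B^\uparrow$, use this with
$q=0$ if $t=T$, and with $0<q\le t-T$ otherwise, to find an $S_n\le t$.
\end{proof}

In particular, the running supremum of a $\Lambda$-measurable process $Z$ with
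values in $[-\infty,\infty]$ is $\Lambda$-measurable, because
\begin{equation}\label{eq:runsup}
 \Big\{\sup_{v\in[0,\cdot]}Z_v>a\Big\}=\{Z>a\}^\uparrow,\qquad a\in\R.
\end{equation}

\section{Optimal irreversible investment, level by level}\label{sec:invest}

We make the same assumptions on the risk as \cite{BB20}, Assumption~3.1.

\begin{Ass}\label{ass}
\begin{enumerate}[label=(\roman*)]
\item The clock $\mathrm{d}R$ is a random Borel measure on $[0,\infty)$. We
write $\nu(A):=\E[\int_{[0,\infty)}\one_A\md R]$ for
$A\in\mathbb{F}\otimes\mathcal{B}([0,\infty))$.
\item Each $\rho_t(\omega,\cdot):\R\to\R$ is strictly convex, with a continuous
derivative $g_t(\omega,\cdot)$ that increases from $-\infty$ to $\infty$.
\item For each $c\in\R$ the process $\rho(c)$ is product measurable and
$\nu$-integrable, and $\int\inf_c\rho(c)\md\nu>-\infty$.
\end{enumerate}
\end{Ass}

We set $g(\pm\infty):=\pm\infty$ and $\rho(\infty):=\infty$. The reward $X$ may
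be any real-valued $\Lambda$-measurable process, with $X_\infty:=0$. In
\cite{BB20} it is the $\Lambda$-projection ${}^\Lambda P$ of a given process
$P$. Fix $c_0\in\R$. A \emph{control} is a non-decreasing $\Lambda$-measurable
process $C$ with values in $[c_0,\infty]$ and $C_{0-}:=c_0$.

\begin{Def}[following \cite{BB20}, Definition~3.5]\label{def:int}
For a real-valued path $C$ of a control, let
$C^{\mathrm r}_t:=\sum_{s\le t}(C_{s+}-C_s)$ and
$C^{\mathrm{c,l}}_t:=C_t-C^{\mathrm r}_{t-}$, with $C^{\mathrm r}_{0-}:=0$ and
$C^{\mathrm{c,l}}_{0-}:=c_0$. For a Borel function $\phi$, let
$\phi^*_t:=\lim_{u\downarrow t}\sup_{s\in(t,u)}\phi_s$ and
\[
 \int_{[0,\infty)}\phi\mdS C:=\int_{[0,\infty)}\phi\md C^{\mathrm{c,l}}
   +\int_{[0,\infty)}\phi^*\md C^{\mathrm r}.
\]
If the path reaches $\infty$, take the limit of the integrals for $C\wedge m$ as
$m\to\infty$. In both cases the integral is used when $\phi\le0$ or
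$\int(\phi\wedge0)\mdS C>-\infty$.
\end{Def}

We allow the value $\infty$ only because a solution $L$ of the representation
problem below may take it. The set $\mathcal{C}(c_0)$ of \emph{admissible}
controls is defined by
\begin{equation}\label{eq:adm}
 \int\rho(C)\md\nu<\infty\qquad\text{and}\qquad
 \E\left[\int_{[0,\infty)}(X_t\wedge0)\mdS C_t\right]>-\infty .
\end{equation}
For such $C$, formula~\eqref{eq:V} defines $V(C)\in(-\infty,\infty]$.

\begin{Thm}[compare \cite{BB20}, Theorem~3.9]\label{thm:main}
Under Assumption~\ref{ass}, let $L$ be a $\Lambda$-measurable process with
values in $[-\infty,\infty]$ such that, for every $S\in\SL$,
\begin{gather}
 \E\left[\int_{[S,\infty)}\Big|g_t\Big(\sup_{v\in[S,t]}L_v\Big)\Big|\md R_t
   \right]<\infty,\label{eq:repint}\\
 X_S=\E\left[\int_{[S,\infty)}g_t\Big(\sup_{v\in[S,t]}L_v\Big)\md R_t
   \,\middle|\,\F^\Lambda_S\right].\label{eq:rep}
\end{gather}
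Put $C^L_t:=c_0\vee\sup_{v\in[0,t]}L_v$ and assume that
\begin{equation}\label{eq:cond}
 \int\big(g(C^L)(C^L-c_0)\big)^+\md\nu<\infty .
\end{equation}
Then $C^L$ belongs to $\mathcal{C}(c_0)$, maximizes $V$ over
$\mathcal{C}(c_0)$, and has the finite value
\begin{equation}\label{eq:value}
 V(C^L)=\int\big\{g(C^L)(C^L-c_0)-\rho(C^L)\big\}\md\nu .
\end{equation}
\end{Thm}

\begin{Rem}
As in the original statement, $L$ is given and may be any solution
of~\eqref{eq:repint}, \eqref{eq:rep}. The original statement also imposes
class~(D), terminal and semicontinuity conditions on the reward (Assumption~3.3
there), which we do not need. They matter for the existence of $L$. Existence is
a separate theorem of \cite{BB18a}, and we neither use nor reprove it.
\end{Rem}

We now prepare the proof. By convexity,
$\rho(\ell)-\rho(\ell-1)\le g(\ell)\le\rho(\ell+1)-\rho(\ell)$, so
$g(\ell)\in\mathrm{L}^1(\nu)$ for every $\ell\in\R$. Since $g(1)-g(0)>0$, the
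measure $\nu$ is $\sigma$-finite. By~\eqref{eq:runsup}, $C^L$ is a control, and
\eqref{eq:repint} with $S=0$ gives
\[
 g(C^L)=g(c_0)\vee g\Big(\sup_{v\in[0,\cdot]}L_v\Big)\in\mathrm{L}^1(\nu).
\]
In particular $C^L$, like every admissible control, is finite $\nu$-a.e.

Define the value of a function $\phi$ at the left end of a half-line by
\begin{equation}\label{eq:end}
 \phi_{[T,\infty)}:=\phi_T,\qquad \phi_{(T,\infty)}:=\phi^*_T,\qquad
 \phi_\emptyset:=0 .
\end{equation}
The change of variables in Proposition~\ref{pro:level} then reads
\begin{equation}\label{eq:level}
 \int_{[0,\infty)}\phi\mdS C=\int_{c_0}^\infty\phi_{\{C\ge\ell\}}\md\ell ,
\end{equation}
so we may study one half-line at a time.

\begin{Lem}\label{lem:key}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $H=H^\uparrow\in\Lambda$ and $\E[X_H^-]<\infty$, then
$\E[X_H]\le\int_Hg(C^L)\md\nu$.
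\item If $H=\{C^L\ge\ell\}$, where $\ell>c_0$ and $\nu(C^L=\ell)=0$, then
$\E[X_H^-]\le\int_H|g(C^L)|\md\nu$ and equality holds in~(i).
\end{enumerate}
\end{Lem}

\begin{proof}
\emph{(i):} The process $W_t:=\sup\{X_v: v\in H,\ v\le t\}$ is
$\Lambda$-measurable by~\eqref{eq:runsup}, and $W\ge X_H$ on $H$. Fix an integer
$k\ge1$ and let
\[
 B:=H\cap\{X\ge(W\wedge k)-1/k\}.
\]
For each $t\in H$ there is $v\in H\cap[0,t]$ with
$X_v\ge(W_t\wedge k)-1/k\ge(W_v\wedge k)-1/k$. Hence $B^\uparrow=H$. For the
times $S_n$ that Lemma~\ref{lem:exhaust} provides for $B$, the
representation~\eqref{eq:rep} and the monotonicity of $g$ give
\[
 \E\big[(X_H\wedge k)\one_{\{S_n<\infty\}}\big]-\frac1k
 \le\E[X_{S_n}]\le\int_{\from{S_n}}g(C^L)\md\nu .
\]
By dominated convergence as $n\to\infty$, we get
$\E[X_H\wedge k]-1/k\le\int_Hg(C^L)\md\nu$. Now let $k\to\infty$ and use
monotone convergence.

\emph{(ii):} This time take $S_n$ from Lemma~\ref{lem:exhaust} for
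\[
 B:=\{L>\ell\}\cup\{C^L=\ell\},
\]
which satisfies $B^\uparrow=H$ by~\eqref{eq:runsup}. Almost surely, every $t$
with $C^L_t>\ell$ satisfies
\begin{equation}\label{eq:squeeze}
 \ell<\sup_{v\in[S_n,t]}L_v\le C^L_t\quad\text{whenever }S_n\le t,
 \qquad\text{and}\qquad \sup_{v\in[S_n,t]}L_v\uparrow C^L_t .
\end{equation}
Indeed, either $L_{S_n}>\ell$, or $C^L_{S_n}=\ell<C^L_t$ and so $L$ exceeds
$\ell$ somewhere in $(S_n,t]$. The convergence holds because every $v$ with
$L_v>\ell$ lies in $H=\bigcup_n[S_n,\infty)$.

As $\nu(C^L=\ell)=0$, \eqref{eq:squeeze} applies at $\nu$-a.e.\ point of $H$.
Dominated convergence, with bound $|g(\ell)|+|g(C^L)|$, yields
\[
 \xi_n:=\int_{[S_n,\infty)}g_t\Big(\sup_{v\in[S_n,t]}L_v\Big)\md R_t
 \ \longrightarrow\ \xi:=\int_Hg_t(C^L_t)\md R_t
 \qquad\text{in }\mathrm{L}^1(\Pb).
\]
The variables $X_{S_n}=\E[\xi_n\,|\,\F^\Lambda_{S_n}]$ are therefore uniformly
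integrable. Moreover, $X_H\ge\limsup_nX_{S_n}$ almost surely: if
$H=[T,\infty)$, then eventually $S_n=T$; if $H=(T,\infty)$, then $T<S_n\to T$;
and if $H=\emptyset$, both sides vanish. Fatou's lemma, first for nonnegative
and then for uniformly integrable sequences, gives
\[
 \E[X_H^-]\le\liminf_n\E[X_{S_n}^-]\le\E[|\xi|],\qquad
 \E[X_H]\ge\limsup_n\E[X_{S_n}]=\E[\xi].
\]
Together with~(i), this proves~(ii).
\end{proof}

It remains to integrate over the levels.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\nu$ is $\sigma$-finite, Lemma~\ref{lem:key}~(ii) applies to all but
countably many $\ell>c_0$.

\emph{Admissibility.} As in \cite{BB20}, convexity gives
\[
 \inf_c\rho(c)-\rho(c_0)\le\rho(C^L)-\rho(c_0)\le g(C^L)(C^L-c_0).
\]
By~\eqref{eq:cond}, both $\rho(C^L)$ and $g(C^L)(C^L-c_0)$ are thus
$\nu$-integrable, and the right side of~\eqref{eq:value} is finite.
By~\eqref{eq:level}, Tonelli's theorem and Lemma~\ref{lem:key}~(ii),
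\[
 -\E\left[\int_{[0,\infty)}(X_t\wedge0)\mdS C^L_t\right]
 =\int_{c_0}^\infty\E\big[X^-_{\{C^L\ge\ell\}}\big]\md\ell
 \le\int|g(C^L)|(C^L-c_0)\md\nu<\infty .
\]
Hence $C^L\in\mathcal{C}(c_0)$.

\emph{Optimality and value.} Let $C\in\mathcal{C}(c_0)$. By~\eqref{eq:adm},
\eqref{eq:level} and convexity,
\[
 \int_{c_0}^\infty\E\big[X^-_{\{C\ge\ell\}}\big]\md\ell<\infty,\qquad
 \int_{c_0}^{C}|g(\ell)|\md\ell\le\rho(C)+\rho(c_0)-2\inf_c\rho(c)
 \in\mathrm{L}^1(\nu).
\]
So we may apply Fubini's theorem to~\eqref{eq:level} and to
$\rho(C)-\rho(c_0)=\int_{c_0}^Cg(\ell)\md\ell$, and Lemma~\ref{lem:key}~(i)
applies to $\{C\ge\ell\}$ for a.e.\ $\ell$. We obtain
\begin{align*}
 V(C)+\int\rho(c_0)\md\nu
 &=\int_{c_0}^\infty\Big(\E\big[X_{\{C\ge\ell\}}\big]
      -\int_{\{C\ge\ell\}}g(\ell)\md\nu\Big)\md\ell\\
 &\le\int_{c_0}^\infty\int_{\{C\ge\ell\}}\big(g(C^L)-g(\ell)\big)\md\nu\md\ell\\
 &\le\int_{c_0}^\infty\int_{\{C^L\ge\ell\}}\big(g(C^L)-g(\ell)\big)\md\nu\md\ell\\
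 &=\int\big\{g(C^L)(C^L-c_0)-\rho(C^L)+\rho(c_0)\big\}\md\nu .
\end{align*}
The second inequality holds because $g(C^L)-g(\ell)$ is nonnegative exactly on
$\{C^L\ge\ell\}$. For $C=C^L$ both inequalities are equalities, the first by
Lemma~\ref{lem:key}~(ii). This proves optimality and~\eqref{eq:value}.
\end{proof}

\appendix
\section{A level formula for l\`adl\`ag integrators}\label{app}

The following is Lebesgue's change of variables for Stieltjes integrals, with a
record of which levels are crossed by a right jump.

\begin{Pro}\label{pro:level}
Let $C:[0,\infty)\to[c_0,\infty]$ be non-decreasing with $C_{0-}:=c_0$.
Then~\eqref{eq:level} holds for every Borel function $\phi$ such that $\phi\le0$
or $\int(\phi\wedge0)\mdS C>-\infty$.
\end{Pro}

\begin{proof}
Suppose first that $C$ is real-valued. For $\ell>c_0$ put
$T_\ell:=\inf\{t:C_t\ge\ell\}$. Then, for $t\ge0$,
\begin{equation}\label{eq:inverse}
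 T_\ell\le t\iff\ell\le C_{t+},\qquad\quad
 \{C\ge\ell\}=(t,\infty)\iff C_t<\ell\le C_{t+}.
\end{equation}
Since $C_{t+}=C^{\mathrm{c,l}}_t+C^{\mathrm r}_t$, the first equivalence shows
that $\ell\mapsto T_\ell$ carries Lebesgue measure on
$\{\ell>c_0:T_\ell<\infty\}$ to
$\mathrm{d}C^{\mathrm{c,l}}+\mathrm{d}C^{\mathrm r}$. By the second, the levels
with $\{C\ge\ell\}=(T_\ell,\infty)$ contribute exactly
$\mathrm{d}C^{\mathrm r}$. Those with $\{C\ge\ell\}=[T_\ell,\infty)$ therefore
contribute $\mathrm{d}C^{\mathrm{c,l}}$. Integrating $\phi^*_{T_\ell}$ over the
former levels and $\phi_{T_\ell}$ over the latter gives~\eqref{eq:level}. If $C$
reaches $\infty$, this gives
$\int\phi\mdS(C\wedge m)=\int_{c_0}^m\phi_{\{C\ge\ell\}}\md\ell$, and we let
$m\to\infty$.
\end{proof}

\paragraph{Measurability.}
Suprema of $X$ over compact intervals are random variables
by~\eqref{eq:runsup}. Hence
\[
 X^*_t=\inf_{n\in\N}\ \sup\Big\{\sup_{s\in[p,q]}X_s:
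   p,q\in\mathbb{Q},\ t<p<q<t+1/n\Big\}
\]
is a product measurable process, and $X_H$ is a random variable for each
$H=H^\uparrow\in\Lambda$. For a control $C$, \eqref{eq:inverse} shows that
$T_\ell$ is jointly measurable in $(\omega,\ell)$. The same then holds for
$X_{\{C\ge\ell\}}$, which on $\{T_\ell<\infty\}$ equals $X_{T_\ell}$ if
$C_{T_\ell}\ge\ell$ and $X^*_{T_\ell}$ otherwise.

\paragraph{Relation to other time changes.}
The proof of Proposition~A.4 in \cite{BB20} inverts $C^{\mathrm{c,l}}$ and
$C^{\mathrm r}$ separately. Inverting $C$ itself has the advantage that reward
and risk are decomposed along the same sets $\{C\ge\ell\}$. The weak inequality
matters here: for $C_t=c_0+t$, the sets $\{C>\ell\}$ would produce
$\int\phi^*_t\md t$ in place of $\int\phi_t\md t$. This is why
$\{C^L=\ell\}$ is included in the set $B$ in the proof of
Lemma~\ref{lem:key}~(ii).

\end{document}
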